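# Two-sided scenario tree bounds for mean-variance portfolios under model risk

Claude

*Autonomous unpublished manuscript*

Kuhn, Parpas, Rustem and Fonseca bound the worst-case variance of a dynamic portfolio from above by discretizing $K$ rival return models on one scenario tree. We ask which trees give a bound from below. Aggregation, the standard device for a single model, can err on the wrong side for every partition. We characterize the trees that give lower bounds for all multistage problems of their type, allowing model-dependent costs and constraints. For $N$ assets with bounded, serially independent returns, bounded likelihood ratios and a strictly attainable return target, we construct upper and lower trees with $n$ branches per node that enclose the minimal worst-case variance within $O(n^{-2/(N+K-1)})$. For $N,K\ge2$ and $K+1$ periods, no lower trees achieve a better order in the worst case. A rival model is then as costly as an asset. For smooth positive densities it costs at most one branch: $n+K$ branches give an error of $O(n^{-2/N})$.

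## 1 INTRODUCTION

An investor trades $N$ assets at the dates $0,\dots,T-1$. The vector $\xi_t$ of price relatives over period $t$ ranges over a compact convex polyhedron $\Xi_t\subset[0,R]^N$, where $R\ge1$. The law of $\xi=(\xi_1,\dots,\xi_T)$ is one of $K$ rival models $P_k=P_{k,1}\otimes\dots\otimes P_{k,T}$, with expectation $\mathrm E_k$ and variance $\mathrm{Var}_k$. We write $e$ for the vector of ones, $\odot$ for the componentwise product and $\xi^t$ for the history $(\xi_1,\dots,\xi_t)$.

Given transaction costs $c_b\ge0$ and $0\le c_s<1$, holdings $w^-\ge0$ can be exchanged for $w^+\ge0$ if there are purchases $b\ge0$ and sales $d\ge0$ with:

$$w^+=w^-+b-d,\qquad(1+c_b)\,e^\top b=(1-c_s)\,e^\top d$$

Such pairs $(w^-,w^+)$ form a polyhedral cone $\mathcal C$. A strategy consists of adapted holdings with $w_0^-=w_0$, $(w_t^-,w_t^+)\in\mathcal C$ and $w_{t+1}^-=\xi_{t+1}\odot w_t^+$. Its excess wealth over a buy-and-hold benchmark $\hat w_0\ge0$ is $X=e^\top w_T^--\hat w_0^\top(\xi_1\odot\dots\odot\xi_T)$. The robust efficient frontier is:

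$$V(\rho)=\inf\Big\{\max_k\mathrm{Var}_k(X)\ \Big|\ \mathrm E_k(X)\ge\rho\ \text{ for all }k\Big\}\tag{MV}$$

We call the target $\rho$ attainable if this problem is feasible.

Problem (MV) is problem $\mathcal P_4$ of Kuhn *et al* (2009). They round each return at random to the vertices of a surrounding simplex, using the same rule under every model, and prove that the resulting tree overestimates $V(\rho)$. They give neither a lower bound nor a rate of convergence. It is natural to ask what the lower counterpart of their tree is, and how large the two trees must be to locate the frontier.

For a single model, lower bounds come from replacing returns by conditional means. Bounding trees of this kind are developed by Frauendorfer (1996), Kuhn (2008) and Maggioni and Pflug (2019); see Maggioni and Spinelli (2026) for a survey. Bayraksan *et al* (2024) bound distributionally robust problems on a given finite tree with stagewise ambiguity. In (MV), however, one model governs all periods, so each return is also evidence about the model. A discretization alters both the dispersion of returns, in the sense of Strassen (1965), and their informativeness, in the sense of Blackwell (1953).

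The second effect has been studied on its own. Wang and Zhang (2022) treat static kernels that transport several measures at once. Tal and Vardy (2013) enclose a communication channel between a less and a more informative one. For $K$ inputs and $n$ outputs, the optimal worst-case error in mutual information has order $n^{-2/(K-1)}$ (Kartowsky and Tal (2019), Ordentlich and Tal (2021)). These results do not involve wealth dynamics.

This paper treats both effects together. We characterize the trees that bound every problem in the class of Kuhn *et al*, extended to model-dependent data (Theorem 3.2). Under bounded likelihood ratios and a strictly attainable target, we enclose $V(\rho)$ within $O(n^{-2/(N+K-1)})$ using $n$ branches per node. For smooth positive densities, $n+K$ branches give $O(n^{-2/N})$ (Theorem 5.3). The first exponent is optimal in the worst case when $N,K\ge2$ and $T=K+1$ (Theorem 6.1). To our knowledge, these are the first two-sided tree bounds with a rate for (MV) with several continuous models.

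Section 2 shows that aggregation fails, and Section 3 identifies what must replace it. Section 4 proves a second-order error estimate that needs no smoothness. The trees are constructed in Section 5, and Section 6 establishes the matching lower estimate.

## 2 AGGREGATION UNDER MODEL RISK

Take $N=T=K=2$, no transaction costs, $w_0=\hat w_0=(\frac12,\frac12)$ and $0<\rho\le1/48$. In period 1 both assets return $1+y/2$. Under the models $P_\pm$, the variable $y$ has density $1\pm y/2$ relative to the uniform law on $[-1,1]$, whose expectation we denote by $\mathrm E$. In period 2 the returns are $(1+r/2,1-r/2)$, where $r\in\{-1,1\}$ and $\mathrm E_\pm(r)=\pm1/2$. An active position $(u,-u)$ at date 1 gives $X=ur$, and every $|u|\le1/4$ is admissible.

Suppose the investor sees only a signal $j$, generated from $y$ by a rule common to both models. Put $\bar y=\mathrm E(y\mid j)$, $v=\mathrm E(\bar y^2)$, $\alpha=\mathrm E(u)$ and $\beta=\mathrm E(u\bar y)$. Then $\mathrm E_\pm(X)=\beta/4\pm\alpha/2$, so feasibility requires $\beta\ge4\rho$. Bessel's inequality gives $\mathrm E(u^2)\ge\alpha^2+\beta^2/v$. Averaging the two variances, we find:

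$$\max_\pm\mathrm{Var}_\pm(X)\ \ge\ \mathrm E(u^2)-\frac{\alpha^2}4-\frac{\beta^2}{16}\ \ge\ \rho^2\Big(\frac{16}v-1\Big)\tag{2.1}$$

For $j=y$ we have $v=1/3$, and $u=12\rho y$ attains the bound. Thus $V(\rho)=47\rho^2$.

Now replace the first return by its conditional mean over a finite partition, and keep the two outcomes of period 2. Whichever model supplies the conditional means, both assets still have the same first return, and (2.1) applies with $v<1/3$. Every such tree therefore strictly *overestimates* $V(\rho)$.

The example also limits what rounding can achieve. Change the densities to $1\pm\varphi(y)/2$, where $\varphi$ is a sawtooth function preserving the uniform law. The true value remains $47\rho^2$. Inequality (2.1) holds with $\bar y=\mathrm E(\varphi(y)\mid j)$, and for any fixed finite-valued rule $v$ tends to zero as the number of teeth grows. A uniform error bound thus requires a tree that takes the likelihood ratios into account.

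## 3 BOUNDING TREES

A *market* $\mathsf M$ consists of signals $s=(s_1,\dots,s_T)$ in Borel spaces, returns $\xi_t=\xi_t(s^t)\in[0,R]^N$ and $K$ laws $P_k$ of $s$. The original market $\mathsf R$ has $s_t=\xi_t$. A *tree* is a market with finitely many signal paths, and we write $j$, $z_t$ and $Q_k$ for its signals, returns and laws. Different branches may carry the same return.

In any market we consider problems of the following form, where $x=(x_0,\dots,x_T)$ and each $x_t$ is a bounded, vector-valued Borel function of $s^t$:

$$\begin{aligned}\text{minimize}\quad&\max_k\ \mathrm E_k\big(c_k(x,\mathrm E_k(x))\big)\\ \text{s.t.}\quad&\mathrm E_k\big(f_{k,t}(x,\xi)\mid s^t\big)\le0\quad P_k\text{-a.s.}\quad\text{for all }k\text{ and }0\le t\le T\end{aligned}\tag{$\mathcal P$}$$

We require that:

(C1) $c_k$ is finite and convex in its first argument;

(C2) each component of $f_{k,t}$ is a finite convex function of $x$, $\xi$ and the products $x_i\otimes\xi_l$ with $i<l$.

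This is the class of Kuhn *et al* (2009, Section 4), except that the data may depend on $k$. It contains (MV), with the benchmark holdings counted among the decisions. We write $\mathsf M\preceq\mathsf M'$ if the optimal value of every such problem is no larger in $\mathsf M$ than in $\mathsf M'$. A tree $\mathsf L\preceq\mathsf R$ is a *lower tree*, and a tree $\mathsf U\succeq\mathsf R$ is an *upper tree*.

Let $\kappa(\mathrm ds'\mid s)$ be a probability kernel that does not depend on $k$, and put $\Pi_k(\mathrm ds,\mathrm ds')=P_k(\mathrm ds)\,\kappa(\mathrm ds'\mid s)$. We call $\kappa$ a *dilation* from $\mathsf M$ to $\mathsf M'$ if the following hold for all $t$ and $k$, the first two for almost all $s$ under every model:

(D1) the law of $s'^{\,t}$ under $\kappa(\cdot\mid s)$ depends only on $s^t$;

(D2) under $\kappa(\cdot\mid s)$, the conditional mean of $\xi'_t$ given $s'^{\,t-1}$ is $\xi_t(s^t)$;

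(D3) under $\Pi_k$, the law of $s'$ is $P'_k$;

(D4) under $\Pi_k$, $s^t$ and $s'$ are conditionally independent given $s'^{\,t}$.

Suppose that both markets have product laws and that each return depends only on the current signal. If the kernels $\kappa_t(\mathrm ds'_t\mid s_t)$ preserve mean returns and map every $P_{k,t}$ to $P'_{k,t}$, then their product is a dilation. We call it *stagewise*.

For example, triangulate $\Xi_t$ into $O(h^{-N})$ simplices of diameter at most $h$. Let $\lambda_v$ be the piecewise affine hat function of vertex $v$. The kernels $\kappa_t(v\mid\xi_t)=\lambda_v(\xi_t)$ define a stagewise dilation from $\mathsf R$ to a tree $\mathsf U_h$. This is the tree of Kuhn *et al*, and the next lemma restates the argument of their Theorem 5.4.

**LEMMA 3.1** *Let $\kappa$ be a dilation from $\mathsf M$ to $\mathsf M'$. If $x'$ is feasible in $\mathsf M'$, then $x(s)=\int x'(s')\,\kappa(\mathrm ds'\mid s)$ is feasible in $\mathsf M$ and costs no more under any model. Hence $\mathsf M\preceq\mathsf M'$.*

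PROOF By (D1), $x$ is adapted. By (D2), the kernel averages $\xi'$ to $\xi$, and $x'_i\otimes\xi'_l$ to $x_i\otimes\xi_l$ for $i<l$. Jensen's inequality and (D4) give, under $\Pi_k$:

$$\mathrm E\big(f_{k,t}(x,\xi)\mid s^t\big)\le\mathrm E\big(f_{k,t}(x',\xi')\mid s^t\big)=\mathrm E\big(\mathrm E(f_{k,t}(x',\xi')\mid s'^{\,t})\mid s^t\big)\le0$$

By (D3), $x$ and $x'$ have the same mean under model $k$. The cost comparison follows from (C1). □

**THEOREM 3.2** *Let one of $\mathsf M,\mathsf M'$ be a tree and the other be $\mathsf R$. Then $\mathsf M\preceq\mathsf M'$ if and only if there is a dilation from $\mathsf M$ to $\mathsf M'$.*

PROOF Only necessity remains. First let $\mathsf M'$ be a tree and $\mathsf M$ any market with $\mathsf M\preceq\mathsf M'$. Consider the problem with zero cost, one decision $x_t(j^t)\ge0$ for each node of $\mathsf M'$, and the constraints:

$$x_0=1,\qquad\sum_{j_t}x_t(j^t)=x_{t-1}(j^{t-1}),\qquad\sum_{j_t}x_t(j^t)\,z_t(j^t)=x_{t-1}(j^{t-1})\,\xi_t\tag{3.1}$$

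$$\mathrm E_k\big(x_T(j)\mid s^t\big)=x_t(j^t)\,Q_k(j\mid j^t)\quad\text{for all }j,k,t\tag{3.2}$$

Conditional probabilities at null nodes are set to zero. These constraints satisfy (C2). In $\mathsf M'$ they are met by the indicators of the visited nodes, so they also have a solution $x$ in $\mathsf M$. Put $\kappa(j\mid s)=x_T(j)$. Then (3.1) gives (D1) and (D2). Equation (3.2) gives (D3) for $t=0$ and (D4) for general $t$.

Next let $\mathsf M$ be a tree with $\mathsf M\preceq\mathsf R$. Since $\mathsf R\preceq\mathsf U_h$, the first part supplies dilations $\kappa^h$ from $\mathsf M$ to $\mathsf U_h$. Regard the finitely many measures $\kappa^h(\cdot\mid j)$ as laws on the compact set $\Xi_1\times\dots\times\Xi_T$. Along some sequence $h\to0$, each converges weakly to a limit $\kappa(\cdot\mid j)$.

Condition (D1) consists of equalities between marginals. Condition (D2) says that $(\xi_t-z_t(j^t))\,g(\xi^{t-1})$ integrates to zero for every continuous $g$. Both pass to the limit. So does (D3), because the laws of $\mathsf U_h$ converge weakly to the $P_k$. Finally, $\mathsf U_h$ and $\mathsf R$ have product laws, so for them (D4) says that $(j^t,\xi^t)$ is independent of $(\xi_{t+1},\dots,\xi_T)$. Independence is preserved under weak limits. □

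**COROLLARY 3.3** *The least number of branches at the root of a lower tree is the non-negative rank of $(P_{k,1})_k$, that is, the least $n$ such that all $P_{k,1}$ are mixtures of the same $n$ probability measures.*

PROOF Conditions (D1) and (D3) give such a representation, with one measure for each root branch. Conversely, representations:

$$P_{k,t}=\sum_{j_t}Q_{k,t}(j_t)\,\kappa_t(\cdot\mid j_t)\tag{3.3}$$

define a product tree with a stagewise dilation to $\mathsf R$, if $z_t(j_t)$ is the mean of $\kappa_t(\cdot\mid j_t)$. For $t\ge2$ we may use the $P_{k,t}$ themselves as components. □

The multistage experiments of Kuhn *et al* use 51 distinct lognormal models. Their densities are analytic and linearly independent (Yakowitz and Spragins (1968)), so they remain independent after truncation to a full-dimensional polyhedron. Every lower tree then needs at least 51 root branches, whereas one suffices for a single model.

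REMARK 3.4 A common kernel is unavoidable even if problem data may not depend on $k$. Replace (3.2) by the cost $c(x,\bar x)=\min_k|\bar x_T-Q_k|$. The same proof shows that a tree giving lower bounds on this smaller class has a kernel that satisfies (D1) and (D2) and maps each tree model to some $P_k$. Such a tree may, however, omit models.

## 4 ERROR ANALYSIS

Fix a stagewise dilation from $\mathsf M$ to $\mathsf M'$, and let $V$ and $V'$ be the two frontiers. Choose any kernels $\psi_t(\mathrm ds_t\mid s'_t)$ in the reverse direction, again independent of $k$. With $d_{\mathrm H}^2(\alpha,\beta)=\int(\sqrt{\mathrm d\alpha}-\sqrt{\mathrm d\beta})^2$, define:

$$D^2=\max_k\sum_t\mathrm E_{\Pi_k}|\xi'_t-\xi_t|^2,\qquad H^2=\max_k\sum_td_{\mathrm H}^2\big(P_{k,t}\otimes\kappa_t,\ P'_{k,t}\otimes\psi_t\big)$$

Both arguments of $d_{\mathrm H}$ are read as laws of $(s_t,s'_t)$. Thus $D$ measures the distortion of returns and $H$ the distortion of information about the model. Every strategy satisfies $|X|\le B$, where $B=R^Te^\top(w_0+\hat w_0)$.

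**LEMMA 4.1** *For each $(w^-,w^+)\in\mathcal C$ there is a non-negative matrix $A$, depending measurably on the pair, such that $Aw^-=w^+$ and $(y,Ay)\in\mathcal C$ for all $y\ge0$.*

PROOF Let $b,d$ be trades realizing the pair, and let $\Delta^\pm$ be the positive and negative parts of $w^+-w^-$. If $\Delta^-=0$, the budget equation forces $w^+=w^-$, and we take $A=I$. Otherwise put $\theta_i=\Delta_i^-/w_i^-\in[0,1]$, with $0/0=0$, and define:

$$Ay=y-\theta\odot y+\tau\Delta^+,\qquad\tau=\theta^\top y/e^\top\Delta^-$$

Then $Aw^-=w^+$. The move from $y$ to $Ay$ is realized by the purchases $\tau b$ and the sales $\theta\odot y+\tau\min(b,d)$. These sales total $\tau e^\top d$, so the budget equation holds. □

We also need a standard Hellinger estimate.

**LEMMA 4.2** *If $d_{\mathrm H}(\alpha,\beta)\le H$ and $Y$ is bounded, then:*

$$|\mathrm E_\alpha(Y)-\mathrm E_\beta(Y)|\le H^2\sup|Y|+2H\sqrt{\mathrm E_\beta(Y^2)}$$

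PROOF For densities, $\alpha-\beta=(\sqrt\alpha-\sqrt\beta)^2+2\sqrt\beta(\sqrt\alpha-\sqrt\beta)$. Apply the Cauchy–Schwarz inequality to the second term. □

**THEOREM 4.3** *Suppose that $P'_k\le\Lambda P'_l$ for all $k,l$, and that $\rho+\gamma$ is attainable in $\mathsf M'$ for some $\gamma>0$. Then:*

$$0\le V'(\rho)-V(\rho)\le B^2D^2+2\Lambda B^2(4+B/\gamma)^2H^2\tag{4.1}$$

*Without either assumption, if a target $\rho$ is attainable in $\mathsf M$, then $\rho-2BH(1+H)$ is attainable in $\mathsf M'$.*

PROOF The left inequality is Lemma 3.1. Take a feasible strategy in $\mathsf M$ with worst-case variance $v$. Represent its trades by matrices $A_t(s^t)$ as in Lemma 4.1, using the identity on exceptional null sets.

*Changing the returns.* Let $X(s,\eta)$ be the excess wealth obtained by running these matrices against a return path $\eta\in[0,R]^{NT}$. Trades never increase wealth. Hence $|X|\le B$, and $X$ is affine and $B$-Lipschitz in each $\eta_t$.

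Put $X'=X(s,\xi')$. Under $\Pi_k$ and given $s$, the $\xi'_t$ are independent with means $\xi_t$. Replacing $\xi_t$ by $\xi'_t$ one period at a time therefore produces martingale differences, and:

$$\mu_k:=\mathrm E_{\Pi_k}(X')\ge\rho,\qquad\mathrm{Var}_{\Pi_k}(X')\le v+B^2D^2\tag{4.2}$$

*Removing the extra information.* Average the holdings behind $X'$ over $s$ with respect to $\psi=\bigotimes_t\psi_t(\cdot\mid s'_t)$. The averaged holdings at date $t$ depend only on $s'^{\,t}$. They form a strategy in $\mathsf M'$, because $\mathcal C$ is convex and the dynamics are linear. Denote its excess wealth by $\bar X(s')$, and put:

$$\beta_k=P'_k\otimes\psi,\qquad\sigma_k^2=\mathrm E_{\beta_k}\big((X'-\bar X)^2\big),\qquad\sigma=\max_k\sigma_k\le B$$

The squared Hellinger distance is subadditive over products, so $d_{\mathrm H}(\Pi_k,\beta_k)\le H$. Both measures give $s'$ the law $P'_k$. Lemma 4.2 applied to $X'-\bar X$ yields:

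$$\mathrm E_{P'_k}(\bar X)\ge\rho-\delta,\qquad\delta=2BH^2+2H\sigma\tag{4.3}$$

This proves the last assertion of the theorem.

Next apply the lemma to $Y=(X'-\mu_k)^2-(\bar X-\mu_k)^2$. We have $|Y|\le4B^2$, $|Y|\le4B|X'-\bar X|$ and $\mathrm E_{\beta_k}(Y)=\sigma_k^2\ge\sigma^2/\Lambda$. Together with (4.2), this gives:

$$\mathrm{Var}_{P'_k}(\bar X)\le\mathrm{Var}_{\Pi_k}(X')-\mathrm E_{\Pi_k}(Y)\le v+B^2D^2+4B^2H^2+8BH\sigma-\sigma^2/\Lambda\tag{4.4}$$

*Restoring the target.* Mix this strategy with one attaining $\rho+\gamma$, giving the latter the weight $\delta/(\delta+\gamma)$. By (4.3), the mixture attains $\rho$. Since variance is convex, its variances exceed the bound (4.4) by at most $B^2\delta/\gamma$. Thus:

$$V'(\rho)\le v+B^2D^2+B^2(4+2B/\gamma)H^2+2B(4+B/\gamma)H\sigma-\sigma^2/\Lambda$$

The last two terms sum to at most $\Lambda B^2(4+B/\gamma)^2H^2$. Letting $v$ decrease to $V(\rho)$ proves (4.1). □

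The negative term in (4.4) is what makes the error quadratic in $H$. A strategy profits from extra information only by reacting to it, and averaging out that reaction saves variance.

## 5 APPROXIMATION

In this section we assume that $P_k\le\Lambda P_l$ for all $k,l$. The first construction discretizes returns and likelihoods together. The upper tree spreads returns and averages likelihoods, while the lower tree averages returns and spreads likelihoods. This follows Frauendorfer's (1996) treatment of saddle functions, with the likelihood vector as the concave argument. The spreading of likelihoods also appears in channel upgrading and in the belief grids of Lovejoy (1991).

**LEMMA 5.1** *For $0<h\le1$ there are a lower and an upper tree with $O(h^{-(N+K-1)})$ branches per node, each linked to $\mathsf R$ by a stagewise dilation with $D^2\le Th^2$ and $H^2\le\Lambda KTh^2$.*

PROOF Fix a period and omit its index. Let $\nu=K^{-1}\sum_kP_k$, and choose densities $p_k=\mathrm dP_k/\mathrm d\nu$ with $p_k\ge1/\Lambda$ and $\sum_kp_k=K$. The vector $p$ lies in a bounded set of dimension $K-1$. We can therefore partition $\Xi$ into $O(h^{-(N+K-1)})$ Borel cells $S$ such that each cell lies in one simplex of the triangulation and each $p_k$ oscillates by at most $h$ on it. We will use the inequality $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$.

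The upper tree has branches $(S,v)$ with return $v$, where $v$ is a vertex of the simplex containing $S$. Set $\kappa(S,v\mid\xi)=1_S(\xi)\lambda_v(\xi)$, and let $\psi$ be the conditional law of $\xi$ given the branch under $\nu\otimes\kappa$. Relative to $\nu\otimes\kappa$, one of the two joint laws defining $H$ has density $p_k(\xi)$. The density of the other is an average of $p_k$ over $S$. Their squared distance is at most $\Lambda h^2$.

The lower tree has branches $(S,i)$ with $1\le i\le K$. Put $a_k=\inf_Sp_k$ and $r=K-\sum_ka_k\le Kh$. For $\xi\in S$ define:

$$\psi(S,i\mid\xi)=\frac{p_i(\xi)-a_i}r,\qquad\pi_k(S,i)=a_k+r\,1_{\{i=k\}}$$

If $r=0$, take $\psi(S,i\mid\xi)=1/K$. Under $\psi(\cdot\mid\xi)$, the variable $\pi_k$ has mean $p_k(\xi)$ and variance at most $r(p_k(\xi)-a_k)\le Kh^2$. The first fact gives:

$$P_k(\mathrm d\xi)=\sum_{S,i}\pi_k(S,i)\,\psi(S,i\mid\xi)\,\nu(\mathrm d\xi)$$

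After normalizing the non-zero measures $\psi(S,i\mid\xi)\,\nu(\mathrm d\xi)$, this is a representation (3.3). Relative to $\nu\otimes\psi$, the two joint laws have densities $\pi_k$ and $p_k$, so their squared distance is at most $\Lambda Kh^2$.

In both trees the true return and the branch return lie in a common simplex. Summing over the periods completes the proof. □

For smooth densities, we can instead run the rounding rule of $\mathsf U_h$ backwards. The remainder is placed on rare branches that disclose the model. The required condition is:

(S) relative to probability measures $\nu_t$, the $P_{k,t}$ have twice continuously differentiable densities $p_{k,t}\ge1/M$ on $\Xi_t$, whose gradients and Hessians have norm at most $M$.

This holds for nondegenerate lognormal models truncated to a full-dimensional compact polyhedron in the open positive orthant.

**LEMMA 5.2** *Assume (S) and let $h$ be small. Then $\mathsf U_h$, and a lower tree with at most $K$ more branches per node, are linked to $\mathsf R$ by stagewise dilations with $D^2+H^2\le Ch^2$. The constant $C$ and the threshold for $h$ depend only on $M,N,R,T$.*

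PROOF We again omit the period. For $\mathsf U_h$, argue as in Lemma 5.1, noting that $p_k$ oscillates by at most $2Mh$ on the support of $\lambda_v$.

For the lower tree put $a_k(v)=p_k(v)-Mh^2/2$, which is positive for small $h$. Since $\sum_v\lambda_v(\xi)\,v=\xi$, Taylor's formula gives:

$$p_k=\sum_va_k(v)\lambda_v+r_k,\qquad0\le r_k\le Mh^2$$

This is a representation (3.3) whose components are the normalized measures $\lambda_v\nu$ and $r_1\nu,\dots,r_K\nu$. Only model $k$ gives weight to $r_k\nu$.

Take $\psi(v\mid\xi)=\lambda_v(\xi)$. On the branch $v$ the two returns differ by at most $2h$, and $|a_k(v)-p_k(\xi)|\le Mh+Mh^2$. The extra branch has probability at most $Mh^2$. One period therefore contributes at most $4h^2+NR^2Mh^2$ to $D^2$ and at most $M(Mh+Mh^2)^2+Mh^2$ to $H^2$. □

**THEOREM 5.3** *Suppose that $P_k\le\Lambda P_l$ for all $k,l$, and that $\rho+\gamma$ is attainable for some $\gamma>0$. Write $V^l$ and $V^u$ for the frontiers of a lower and an upper tree, so that $V^l\le V\le V^u$.*

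*(i) For $n\ge n_0$ there are such trees with at most $n$ branches per node and:*

$$V^u(\rho)-V^l(\rho)\le C\,n^{-2/(N+K-1)}$$

*Here $C$ and $n_0$ depend only on $K,N,T,R,B,\Lambda,\gamma$ and the sets $\Xi_t$.*

*(ii) Under (S), for $n\ge n_0$ there are a tree $\mathsf U_h$ with at most $n$ branches per node and a lower tree with at most $n+K$ branches per node such that:*

$$V^u(\rho)-V^l(\rho)\le C\,n^{-2/N}$$

*Here $C$ and $n_0$ depend on $M$ in place of $K$.*

PROOF Use Lemma 5.1 with $h$ of order $n^{-1/(N+K-1)}$, or Lemma 5.2 with $h$ of order $n^{-1/N}$. Theorem 4.3 with $\mathsf M'=\mathsf R$ gives $V(\rho)-V^l(\rho)=O(h^2)$.

The laws of the upper tree are images of the $P_k$ under one kernel, so they inherit the bound $\Lambda$. By the last assertion of Theorem 4.3, the target $\rho+\gamma/2$ is attainable on that tree for small $h$. A second application of (4.1) gives $V^u(\rho)-V(\rho)=O(h^2)$. □

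REMARK 5.4 The trees of Lemma 5.1 remain valid without bounded likelihood ratios. In each period the two joint laws are within $2h$ in $L^1$, so $H^2\le2Th$. Dropping the negative term in (4.4) and using $\sigma\le B$ shows that the gap is still $O(\sqrt h)$ whenever some $\rho+\gamma$ is attainable.

## 6 OPTIMALITY OF THE EXPONENT

The next result applies to every lower tree, including those with history-dependent branching and those tailored to the instance.

**THEOREM 6.1** *Let $N,K\ge2$ and $T=K+1$. There are $c,\gamma,\Lambda>0$, depending only on $N$ and $K$, with the following property. For every $n$ there is an instance of (MV) satisfying the assumptions of Theorem 5.3(i), such that every lower tree with at most $n$ branches at the root has:*

$$V(\rho)-V^l(\rho)\ge c\,n^{-2/(N+K-1)}$$

*The instances have no transaction costs, and $w_0$, $\hat w_0$ and the sets $\Xi_t$ do not depend on $n$.*

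PROOF We build an instance whose optimal wealth depends linearly on all $N$ first-period returns and all $K-1$ likelihood ratios. Put $m=K-1$ and number the models $0,\dots,m$. Let $e_i$ be the unit vectors, $w_0=e_1$ and $\hat w_0=(e-e_1)/(N-1)$.

*The market.* Under $P_0$, the return $\xi_1$ is uniform on $[2,3]\times[0,1]^{N-1}$. Denote its components by $\xi_{1,i}$. Fix a Borel map $\Phi$ that carries Lebesgue measure on $[0,1)$ to the uniform law on $[\frac12,\frac32]^m$. For an integer $q$ to be chosen later, put:

$$L=\Phi\big(2q\,|\xi_{1,1}-\tfrac52|\bmod1\big)$$

For $k\ge1$, the law $P_{k,1}$ has density $L_k$ relative to $P_{0,1}$. Reflection symmetry gives $\mathrm E_0(\xi_1\mid L)=\mathrm E_0(\xi_1)$.

In period $1+k$, for $1\le k\le m$, the return is $(1,y_k,\dots,y_k)$ with $y_k\in\{\frac12,1\}$. The two values are equally likely, except under $P_k$, where $y_k=1$ has probability $2/3$. Put $\ell_k=\frac43y_kL_k$ and $\ell=m^{-1}\sum_k\ell_k\in[\frac13,2]$.

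The last return takes the $N+1$ affinely independent values:

$$o_0=0,\qquad o_1=e_1,\qquad o_2=e_2,\qquad o_i=e_1+e_2+e_i\quad(3\le i\le N)$$

They are equally likely under $P_0$. Let $\theta=16$ on $o_1$ and $\theta=15$ otherwise, and put $\varepsilon=1/(1000(N+1))$. Under the other models, each $o_i$ with $i\ge1$ has probability $\varepsilon\theta/(N+1)$, and $o_0$ receives the rest.

All likelihood ratios are bounded in terms of $N$ and $K$. Every strategy has $-1\le X\le3$, with $X=0$ on $o_0$. Hence:

$$\mathrm E_k(X)=\varepsilon\,\mathrm E_0(\ell_k\theta X),\qquad k\ge1\tag{6.1}$$

*The optimal strategy.* At the last trading date, every strategy has wealth at most $\xi_{1,1}$. The benchmark holds $b_i=y_1\cdots y_m\,\xi_{1,i}/(N-1)$ in asset $i\ge2$, and these amounts sum to at most 1.

Consider holding only asset 1 until that date and then moving the amount $u=(\xi_{1,1}+b_2-\ell)/2\in[0,\xi_{1,1}]$ into asset 2. The resulting excess wealth $X^*$ satisfies:

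$$X^*(o_1)=\frac{\xi_{1,1}-b_2+\ell}2,\qquad X^*(o_2)=\frac{\xi_{1,1}-b_2-\ell}2,\qquad X^*(o_i)=\xi_{1,1}-b_2-b_i\quad(i\ge3)\tag{6.2}$$

When evaluating (6.1) for $X^*$, we may replace the explicit occurrences of $\xi_1$ by its mean. The pairs $(y_k,L_k)$ are exchangeable under $P_0$, so $\mathrm E_k(X^*)$ is the same for all $k\ge1$. We take this number as $\rho$.

We have $X^*(o_1)\ge2/3$, $X^*(o_1)+X^*(o_2)\ge1$ and $X^*(o_i)\ge1$ for $i\ge3$. Under the models $k\ge1$, the outcome $o_0$ has probability at least $1-16\varepsilon$. It follows that:

$$\rho\le48\varepsilon,\qquad\mathrm E_0(X^*)\ge1000\varepsilon,\qquad\mathrm{Var}_k(X^*)\le144\varepsilon,\qquad\mathrm{Var}_0(X^*)\ge\frac2{9(N+1)}>200\varepsilon\tag{6.3}$$

Thus $X^*$ is feasible, and its worst-case variance is $\mathrm{Var}_0(X^*)$.

The variable $Z=\theta\ell+\mathrm E_0(X^*)-X^*$ is positive and takes the same value on $o_1$ and $o_2$. The components of $\mathrm E_0(Z\xi_T\mid\xi^{T-1})$ are therefore positive, and the first two are equal and maximal. Our strategy invests the largest possible wealth in these two assets, so $\mathrm E_0(ZX)\le\mathrm E_0(ZX^*)$ for every strategy. For feasible $X$, convexity and (6.1) now give:

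$$\mathrm{Var}_0(X)-\mathrm{Var}_0(X^*)\ge2\,\mathrm E_0\big(\theta\ell(X-X^*)\big)-2\,\mathrm E_0\big(Z(X-X^*)\big)\ge0$$

Hence $V(\rho)=\mathrm{Var}_0(X^*)$.

Omitting the final trade leaves the mean under $P_0$ unchanged and raises the other means by $\varepsilon\,\mathrm E_0(\ell_ku)/(N+1)$. Since $u\ge(\xi_{1,1}-2)/2$, the target $\rho+\gamma$ is attainable with $\gamma=\varepsilon/(4(N+1))$.

*The loss on a lower tree.* Put $\zeta=(\xi_1,L)\in\mathbb R^d$, where $d=N+K-1$, and $\omega=(\xi_2,\dots,\xi_T)$. By (6.2), $X^*=g_\omega^\top\zeta$ for vectors $g_\omega$ that do not depend on $q$.

These vectors span $\mathbb R^d$. Indeed, as the $y_k$ vary, the differences $X^*(o_1)-X^*(o_2)$ determine every $L_k$. The sums $X^*(o_1)+X^*(o_2)$ determine $\xi_{1,1}$ and $\xi_{1,2}$, and the remaining outcomes determine the other components. Hence $\mathrm E_0(g_\omega g_\omega^\top)$ has a smallest eigenvalue $c_1=c_1(N,K)>0$.

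Take a lower tree with at most $n$ root branches and its dilation $\kappa$ from Theorem 3.2. By Lemma 3.1, $X^l(j)=\int X^*\,\mathrm d\kappa(\cdot\mid j)$ is the excess wealth of a feasible tree strategy. Its variance is at most $144\varepsilon$ under the models $k\ge1$. Under model 0 it equals $V(\rho)-\mathrm E((X^*-X^l)^2)$, where expectations now refer to $\Pi_0$. By (6.3):

$$V(\rho)-V^l(\rho)\ge\min\big\{56\varepsilon,\ \mathrm E\big((X^*-X^l)^2\big)\big\}\tag{6.4}$$

Each period $t\ge2$ has affinely independent outcomes. Condition (D2) therefore determines the law of $\xi_t$ given $(j,\xi^{t-1})$ as a function of $j$ alone. Together with (D1), this shows that the law of $\zeta$ given $(j,\omega)$ depends only on $j_1$. By (D4) and serial independence, $j_1$ is independent of $\omega$. Consequently:

$$\mathrm E\big((X^*-X^l)^2\big)\ge\mathrm E\big(g_\omega^\top\mathrm{Cov}(\zeta\mid j_1)\,g_\omega\big)\ge c_1\,\mathrm E\big|\zeta-\mathrm E(\zeta\mid j_1)\big|^2\tag{6.5}$$

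We finish with the usual volume argument for quantization. Divide $[2,3]$ into $2q$ equal intervals. Conditional on $\xi_{1,1}$ lying in any one of them, $L$ is uniform and independent of $\xi_{1,2},\dots,\xi_{1,N}$. Thus $\zeta$ falls into any given ball of radius $r\ge1/q$ with probability at most $C_1r^d$, where $C_1=C_1(N,K)$.

Choose $r=(2C_1n)^{-1/d}$ and $q\ge1/r$. As $\mathrm E(\zeta\mid j_1)$ takes at most $n$ values, its distance from $\zeta$ exceeds $r$ with probability at least $1/2$. The right side of (6.5) is then at least $c_1r^2/2$, and (6.4) proves the theorem. □

### Concluding remarks

Under model risk, a lower tree must have less dispersed returns than the market while being at least as informative about the model. Aggregation meets only the first requirement. Meeting both raises the worst-case dimension of the discretization from $N$ to $N+K-1$, but for smooth densities one extra branch per model is enough.

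Theorem 6.1 uses rapidly oscillating likelihood ratios and a horizon that grows with $K$, and it concerns trees that are valid for the whole class $(\mathcal P)$. We have not determined the best rate for shorter horizons, or for trees that need only bound mean-variance problems.
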